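# One Random Run Suffices: The Sample Complexity of Learning Nonlinear Loop Invariants

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven inference runs a loop and fits equalities among $r$ chosen terms to the recorded states. For nonlinear loops, a false equality can survive a number of iterations that has no primitive recursive bound. Yao et al. proposed *fractional sampling*, which starts the loop from arbitrary real values, as a remedy for insufficient samples.

We determine how many samples this method needs. Suppose the updates are analytic, their Jacobian determinants are not identically zero, and a random iteration covers each branch with probability at least $\beta$. From almost every initial state, with high probability, the equalities that fit one random run of $O(\beta^{-1}r^2\log r)$ iterations are exactly the invariants. The bound is optimal and depends on no other feature of the program. It follows from a sharp extension of the hitting time bound for Eulerian graphs to arbitrary linear groups. As a consequence, the polynomial invariants of a given form that relate initial and current values are computable in randomized polynomial time, where the previous bounds were Ackermannian.

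We also treat reversible loops with a prescribed rational initial state. For each such loop, a random run in modular arithmetic refutes all false candidates of degree $d$ and coefficient length $b$ within $\mathrm{poly}(d,b)$ iterations. This lowers the known complexity of checking their invariants from primitive recursive to elementary.

## 1 Introduction

Data-driven tools infer a loop invariant by executing the loop and searching for a formula that every recorded state satisfies [17, 21, 23]. The formula may be an accident of the samples, so it has to be confirmed by a solver. Yao et al. [23] identified the shortage of samples as a main obstacle to learning nonlinear invariants. Their fractional sampling treats the initial values as real inputs, learns a relation between initial and current values, and then substitutes the original initial values. They showed that this is sound and that it helps on benchmarks, but gave no bound on the number of samples required.

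Any such bound faces three difficulties.

- (i) *Delayed failures.* Checking one polynomial equality for a polynomial loop with a fixed initial state is Ackermann-complete [5]. The shortest counterexample therefore has no primitive recursive bound.
- (ii) *Many paths.* Even a short counterexample is only one among exponentially many paths, and a random run may never take it.
- (iii) *Large values.* After $k$ nonlinear updates, a variable can have $2^{\Omega(k)}$ digits.

```
while (*) {
  if (*) x = 3*y*z - x;
  if (*) y = 3*x*z - y;
  if (*) z = 3*x*y - z;
}
```

*Figure 1. A loop that preserves $x^2+y^2+z^2-3xyz$. There are $r=20$ terms of degree at most three. Fair coins cover each branch with probability $\beta=1/2$.*

Figure 1 shows why the usual linear algebra does not apply directly. The updates raise the degree of the terms, so the span of the samples need not be inductive. We overcome the difficulties in three steps.

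**Spanning Times.** A random product of invertible $r\times r$ matrices leaves any hyperplane that it can leave within an expected $\binom r2/\alpha$ steps, where $\alpha$ is the least probability of a generator. The constant is exact. We prove a stronger statement for modules of finite length.

**Fractional Sampling.** When the initial state is left symbolic, a nonlinear update acts invertibly on an $r$-dimensional space over a field of functions. The spanning theorem then applies. A majority argument shows that only the coverage of branches matters, not the coverage of paths.

**Modular Sampling.** For a reversible loop with a prescribed initial state, we interpolate between iterations over the $p$-adic numbers. This shows that an equality that always holds modulo a large enough power of $p$ holds exactly. The spanning theorem then applies again.

Our contributions are the following.

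- A sharp spanning theorem for random products (Theorem 4.1).
- The worst-case sample complexity $\Theta(\beta^{-1}r^2\log r)$ of a fractional run (Theorems 4.3 and 6.1).
- Randomized polynomial-time inference of relational invariants, with no solver (Theorem 5.1).
- Elementary bounds for reversible loops with a prescribed initial state, polynomial in the size of the candidate for each fixed loop (Theorems 5.2 and 5.3).

All results concern equalities, and guards are treated as nondeterministic choices.

Section 2 gives the definitions and §3 the sampling procedure. Section 4 proves the sample bounds, §5 applies them to inference, and §6 shows that they are optimal. We discuss related work in §7 and conclude in §8.

## 2 Background

### 2.1 Loops and Invariants

A *loop* is a finite strongly connected directed multigraph $(Q,E)$ with a *head* $q_0\in Q$ and an *update* $f_e:X\to X$ on each edge. Branches and nested loops are allowed. For a walk $w=e_1\cdots e_k$ put $f_w=f_{e_k}\circ\cdots\circ f_{e_1}$.

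A *closed walk* starts and ends at the head and may be empty. An *iteration* is a nonempty closed walk that does not visit the head in between. The *reachable states* from $a\in X$ are the states $f_w(a)$ with $w$ closed. Every invariant of this model is also an invariant of the program with its guards restored.

Fix *terms* $t=(t_1,\dots,t_r)$, which are real functions on $X$. A *candidate* is an equality $z\cdot t(x)=0$ with $z\in\mathbb R^r$. It is an *invariant from $a$* if it holds at every reachable state, and it is *false* otherwise. A set of reachable states *determines the invariants* if every candidate that holds on it is an invariant.

The loop is *nonsingular* if $X\subseteq\mathbb R^n$ is open and connected, and each update is analytic with a Jacobian determinant that is not identically zero. For example, `x = x + y*y`, `x = x*y` and `x = x*x + sin(y)` are nonsingular, while `x = 0` is not.

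### 2.2 Random Runs

Give the edges leaving each location positive probabilities that sum to one. A *random run* follows this Markov chain from the head and records the state at each visit to the head, including the initial state. Its iterations are independent and identically distributed. The run has *coverage* $\beta$ if each edge occurs in a random iteration with probability at least $\beta$.

### 2.3 Length

The *length* $\ell(W)$ of a module is the length of a composition series. For a vector space it is the dimension. We use the identity $\ell(W+W')+\ell(W\cap W')=\ell(W)+\ell(W')$.

A *symmetry* of a module is a bijection of its set of submodules that preserves inclusion in both directions. It preserves sums, intersections and lengths. Invertible linear and semilinear maps induce symmetries.

## 3 Workflow

The procedure we analyze has three stages.

1. Draw the initial state from any distribution with a density.
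2. Make one random run and evaluate the terms at each recorded state.
3. Return equalities that fit all the samples exactly.

The guarantee covers all candidates at once, so the last stage may use a nullspace computation [17, 21] or gradient descent followed by an exact check on the samples [23]. It also covers conjunctions of disjunctions of equalities, such as those learned in [23]. Indeed, $F=0\lor G=0$ is the equality $FG=0$, so it suffices to take products of the original terms as the terms.

## 4 Theory

We first prove the spanning theorem. We then relate its hypothesis to branch coverage and apply it to fractional sampling.

### 4.1 Spanning Times

Let $U$ be a module of finite length $r$, and let $B\ne0$ be a submodule. Let $\sigma,\sigma_1,\sigma_2,\dots$ be independent random symmetries of $U$ with a common, countably supported distribution. Put
$$Y_k=B+\sigma_1B+\sigma_1\sigma_2B+\dots+\sigma_1\cdots\sigma_kB .$$

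**Theorem 4.1.** *Suppose that $\Pr[\sigma W\ne W]\ge\alpha>0$ for every submodule $W$ with $B\subseteq W\ne U$. Then every submodule $W$ of $U$ satisfies*
$$\sum_{k\ge0}\mathbb E\,\ell\big(U/(W+Y_k)\big)\le\frac1\alpha\binom r2\,\ell(U/W).\tag{1}$$
*In particular:*

*(a) If $W\neq U$, the least $k$ with $Y_k\not\subseteq W$ has expectation at most $\binom r2/\alpha$.*

*(b) With $L=\lceil r^2/\alpha\rceil$, we have $\Pr[Y_{jL}\ne U]\le r2^{-j}$ for all $j\geq 0$.*

*Proof.* Fix $0<\theta<1$. Let $T$ be independent of the symmetries, with $\Pr[T=k]=\theta(1-\theta)^k$. Put
$$Y=Y_T,\qquad G(W)=\mathbb E\,\ell(Y\cap W),\qquad \rho=G(U).$$

**Three properties of $G$.** Since $(Y\cap W)+(Y\cap W')\subseteq Y\cap(W+W')$, we have
$$G(W)+G(W')\le G(W+W')+G(W\cap W').\tag{2}$$

Next, suppose $B\not\subseteq W$. Choose $W\subset W^+\subseteq W+B$ with $\ell(W^+)=\ell(W)+1$. Then $W^+=W+(W^+\cap B)$, so $W^+\cap B\not\subseteq W$. As $Y$ always contains $B$,
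$$G(W^+)\ge G(W)+1.\tag{3}$$

Finally, let $Z=\sum_{k=1}^T\sigma_1\cdots\sigma_kB\subseteq Y$. If $T=0$ then $Z=0$. Given $T\ge1$, it is distributed as $\sigma Y$. Hence $\mathbb E\,\ell(Y/Z)=\theta\rho$. From $\ell(Y\cap W)\le\ell(Y/Z)+\ell(Z\cap W)$ we obtain
$$G(W)\le\theta\rho+(1-\theta)\,\mathbb E\,G(\sigma^{-1}W).\tag{4}$$

**The concave envelope.** Let $g$ be the least concave function on $\{0,\dots,r\}$ with $g(\ell(W))\ge G(W)$ for all $W$. Then $g(0)=0$, $g(r)=\rho$ and $g(i)\le i$. Applying (3) to $W=0$ gives $g(1)=1$. The slopes $s_i=g(i)-g(i-1)$ therefore satisfy $1=s_1\ge\dots\ge s_r$.

Suppose $\eta=s_i-s_{i+1}>0$. Then $g(i)$ is the supremum of $G$ over submodules of length $i$, since otherwise $g(i)$ could be lowered. Take $0<\epsilon<\eta$ and a submodule $W$ of length $i$ with $G(W)>g(i)-\epsilon$.

This $W$ contains $B$. Otherwise (3) would give $s_{i+1}>1-\eta\ge s_{i+1}$. So $\sigma^{-1}W\ne W$ with probability at least $\alpha$.

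If $W'\ne W$ has length $i$, then $W+W'$ and $W\cap W'$ have lengths $i+j$ and $i-j$ for some $j\ge1$. By (2) and concavity,
$$G(W')\le g(i+j)+g(i-j)-G(W)\le g(i)-\eta+\epsilon .$$
Substituting into (4) gives
$$g(i)-\epsilon\le\theta\rho+(1-\theta)\big(g(i)-\alpha(\eta-\epsilon)\big).$$
Let $\epsilon\to0$. Since all slopes are at most one,
$$(1-\theta)\,\alpha\,\eta\le\theta\,(\rho-g(i))\le\theta\,(r-i).$$
Summing over $i$ shows that every slope is at least $1-\kappa$, where $\kappa=\frac{\theta}{(1-\theta)\alpha}\binom r2$.

**Conclusion.** For an arbitrary submodule $W$ of length $i$,
$$\mathbb E\,\ell\big(U/(W+Y)\big)=(r-i)-(\rho-G(W))\le(r-i)-(g(r)-g(i))\le\kappa\,(r-i).$$
Expand over the values of $T$, divide by $\theta$, and let $\theta\to0$. This proves (1).

For (a), apply (1) to a maximal proper submodule that contains $W$. For (b), the summands in (1) are nonincreasing, so $\mathbb E\,\ell(U/(W+Y_L))\le\ell(U/W)/2$. Condition on the first $jL$ symmetries and apply this to $W=(\sigma_1\cdots\sigma_{jL})^{-1}Y_{jL}$ and the next $L$ symmetries. By induction, $\mathbb E\,\ell(U/Y_{jL})\le r2^{-j}$. ∎

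The statement about matrices in §1 follows from (a). Let $B$ be spanned by the equation of the hyperplane, let $U$ be spanned by its pullbacks under all products, and let $W$ consist of the forms in $U$ that vanish at the starting vector.

### 4.2 Branch Coverage

Suppose each edge $e$ acts on some set by a bijection $\sigma_e$. For $w=e_1\cdots e_k$ write $\sigma_w=\sigma_{e_1}\cdots\sigma_{e_k}$.

**Lemma 4.2.** *Assume coverage $\beta$. If $\sigma_wW\ne W$ for some iteration $w$, then a random iteration has this property with probability at least $\beta/2$.*

*Proof.* Suppose the probability is less than $\beta/2$. Split the head into an entry and an exit. Call a prefix $u$ of an iteration *bad* if
$$\Pr[\sigma_wW\ne W\mid w\text{ begins with }u]\ge1/2 .$$
The minimal bad prefixes define disjoint events, so a random iteration has a bad prefix with probability less than $\beta$. Hence every edge lies on an iteration with no bad prefix.

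Let $u$ be a prefix that is not bad and ends at $q$, and let $u'$ be a random continuation from $q$ to the exit. Then $\sigma_{u'}W=\sigma_u^{-1}W$ with probability above $1/2$. The distribution of $u'$ depends only on $q$. Therefore $W_q:=\sigma_u^{-1}W$ depends only on $q$.

For each edge $e:q\to q'$, choose $u$ such that neither $u$ nor $ue$ is bad. This gives $\sigma_eW_{q'}=W_q$. At the entry and at the exit we have $W_q=W$. So every iteration fixes $W$, a contradiction. ∎

### 4.3 Fractional Sampling

**Theorem 4.3.** *Consider a nonsingular loop with coverage $\beta$ and $r$ analytic terms. There is a set of measure zero such that the following hold for every initial state $a$ outside it.*

*(a) A random run refutes any given false candidate within an expected $r(r-1)/\beta$ iterations.*

*(b) For $0<\varepsilon<1$, a random run of*
$$\lceil 2r^2/\beta\rceil\cdot\lceil\log_2(r/\varepsilon)\rceil$$
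*iterations determines the invariants with probability at least $1-\varepsilon$.*

*Proof.* We may assume $t\ne0$. The analytic functions on $X$ form an integral domain. Let $K$ be its field of fractions. The image of $f_e$ contains an open set, so $\sigma_e:\varphi\mapsto\varphi\circ f_e$ is injective and extends to an embedding $K\to K$.

Let $\Omega$ be an algebraically closed extension of $K$ whose transcendence degree over $K$ exceeds the cardinality of $K$. Its transcendence degree over $\sigma_e(K)$ is the same. Hence $\sigma_e$ extends to an automorphism of $\Omega$. Acting on coordinates, it permutes the subspaces of $\Omega^r$ and preserves inclusion and dimension.

View $t$ as a vector in $\Omega^r$, so that $\sigma_wt=t\circ f_w$. Let $B=\Omega t$, and let $U$ be the span of the vectors $\sigma_wt$ over all closed walks $w$. Each iteration maps $U$ into itself, and hence onto itself.

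A subspace with $B\subseteq W\subsetneq U$ cannot be fixed by every iteration, for it would then contain $U$. By Lemma 4.2, Theorem 4.1 applies to random iterations with $\alpha=\beta/2$. Here $\dim U\le r$, and $Y_k$ is spanned by the first $k+1$ samples, regarded as functions of the initial state.

It remains to evaluate at $a$. The matrix with columns $t\circ f_w$ has countably many minors, and each is analytic. Exclude the zero sets of those that are not identically zero. This removes a set of measure zero. For every other $a$, any family of vectors $t(f_w(a))$ has the same rank over $\mathbb R$ as the corresponding family $\sigma_wt$ has over $\Omega$.

If $Y_k=U$, the samples therefore span the term vectors of all reachable states. So (b) follows from Theorem 4.1(b).

For (a), let $z$ give a false candidate. Let $W$ be spanned by those $\sigma_wt$ with $z\cdot t(f_w(a))=0$. Equality of ranks gives $W\ne U$, and any sample outside $W$ refutes the candidate. Apply Theorem 4.1(a). ∎

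Without branches the bound is linear, and singular polynomial updates can be allowed. The argument is the classical one for Casoratians.

**Proposition 4.4.** *Suppose the loop has only one possible iteration, with update $f$. From almost every initial state, the first $r$ samples determine the invariants if the loop is nonsingular and the terms are analytic. The first $n+r$ samples do so if $f$ and the terms are arbitrary polynomials on $\mathbb R^n$.*

*Proof.* Let $\sigma\varphi=\varphi\circ f$. For some $k\le r$, the vector $\sigma^kt$ is a $K$-linear combination of $t,\dots,\sigma^{k-1}t$. Applying $\sigma$ repeatedly shows that the same is true of all later vectors. Evaluate at $a$ as above.

In the polynomial case, the Zariski closures of the sets $f^k(\mathbb C^n)$ are irreducible and decreasing, and each determines the next. They are therefore constant for $k\ge n$. Hence $\sigma$ is injective on the domain $\{\varphi\circ f^n:\varphi\in\mathbb R[x]\}$. Apply the first argument to $t\circ f^n$ over its field of fractions. ∎

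## 5 Nonlinear Invariant Learning

We now restrict to polynomial updates with rational coefficients and address the size of the values. We treat relaxed initial states first and prescribed ones second.

### 5.1 Relational Invariants in Polynomial Time

A polynomial $P(x_0,x)$ is a *relational invariant* if $P(x_0,f_w(x_0))$ is identically zero for every closed walk $w$. These are the equalities sought by fractional sampling in [23]. They hold from every initial state, with no exceptional set.

**Theorem 5.1.** *Let the input be a polynomial loop that is nonsingular or has only one possible iteration, together with a list of $m$ monomials in $(x_0,x)$.*

*(a) Deciding whether a given rational combination of the monomials is a relational invariant is in coRP.*

*(b) A basis of all such invariants can be computed in randomized polynomial time with bounded error. Its coefficients are given as arithmetic circuits.*

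*Proof.* **Choosing probabilities.** For each edge, pick a closed walk of length at most $2|Q|$ through it. Let $k(e)\geq1$ count the occurrences of $e$ in all these walks, and let $\Lambda=\sum_ek(e)\le2|Q||E|$. Leave each location with probabilities proportional to $k(e)$.

The resulting chain on edges has stationary distribution $k(e)/\Lambda$. So each edge recurs after at most $\Lambda$ steps on average, and an iteration has expected length at most $\Lambda$. In particular, the walk gets from the target of an edge to its source in at most $\Lambda$ expected steps.

Following a simple path backwards, the walk gets from any location to any other in at most $(|Q|-1)\Lambda$ expected steps. It therefore traverses any given edge within $|Q|\Lambda$ expected steps. The number of iterations needed to do so is geometric, so we may take $\beta=1/(|Q|\Lambda)$.

**Refuting a candidate.** Suppose $P$ is not a relational invariant. For almost every $a$, the equality $P(a,x)=0$ is a false candidate in at most $m$ terms. Use Theorem 4.3(a), Wald's identity and Markov's inequality, or use Proposition 4.4. With probability at least $3/4$, a random walk of polynomial length then has a closed prefix $w$ with $P(x_0,f_w(x_0))\not\equiv0$.

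This polynomial has at most exponential degree. It is nonzero at a random integer point with polynomially many bits with probability at least $2/3$ [20]. So one run from a random integer point refutes $P$ with probability at least $1/2$.

The sampled values have circuits of polynomial size. Such values are tested for zero, with one-sided error, by evaluating them modulo random primes. This proves (a).

**Computing a basis.** As long as the nullspace of the data contains a vector that is not an invariant, a fresh run lowers its dimension with probability at least $1/2$. Hence $O(m+\log(1/\varepsilon))$ runs leave exactly the invariants, except with probability $\varepsilon$. Determinants have circuits of polynomial size. We find a maximal nonsingular submatrix by adding one row and one column at a time, using zero tests. Cramer's rule then gives the basis. ∎

### 5.2 Prescribed Initial States

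A prescribed initial state may have additional invariants that no relaxation reveals. For reversible loops these can be learned as well.

Let $p$ be a prime, and let $R$ be the ring of rationals with denominator prime to $p$. A loop with updates in $R[x]^n$ and initial state $a\in R^n$ is *reversible at $p$* if some set $A\subseteq\mathbb F_p^n$ has the following properties:

- It contains $a\bmod p$.
- Every update permutes it.
- No update has a Jacobian determinant that vanishes at a point of $A$.

By Hensel's lemma, each update then permutes the residues modulo $p^k$ that lie over $A$, for every $k$.

If all updates have polynomial inverses over $\mathbb Q$, as in Figure 1, we can take $A=\mathbb F_p^n$. It suffices that $p$ divide no denominator of the input and none of the Jacobian determinants, which are constants. The inverses then have coefficients in $R$ by the formal inverse function theorem.

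A polynomial has *size* $(d,b)$ if it has degree at most $d$ and equals $F/c$, where $c\le2^b$ is a positive integer prime to $p$ and $F$ has integer coefficients whose absolute values sum to at most $2^b$. A tuple or set has this size if all its members do.

Let the updates and $a$ have size $(D,h)$, with $D\ge2$ and $h\ge1$. For $d,b\ge1$ put
$$S=|Q|\,p^{4n+2n^2},\qquad M=(b+h)\,(dD^S)^{(2n)^{Cn}},$$
where $C$ is a sufficiently large absolute constant.

**Theorem 5.2.** *Let the loop be reversible at $p$.*

*(a) If an integer polynomial of size $(d,b)$ vanishes modulo $p^M$ at all reachable states, then it is an invariant.*

*(b) Let $t$ list the $r$ monomials of degree at most $d$, and put $M'=h\,(dD^S)^{(2n+2r)^{C(n+r)}}$. Suppose $z\in\mathbb Z^r$, and $z\cdot t$ vanishes modulo $p^{M'}$ at all reachable states. Then $p$ divides $\mu(z)$ for every integer linear form $\mu$ that vanishes on the coefficient vectors of all invariants.*

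*Proof.* See Appendix A. ∎

The number $M$ is at most doubly exponential in the size of the input. Searching the residues modulo $p^M$ therefore decides invariance in doubly exponential space. In particular, zeroness is elementary for polynomial automata over $\mathbb Q$ whose updates have polynomial inverses.

**Theorem 5.3.** *Let the loop be reversible at $p$, with coverage $\beta$. Put $L(M)=\lceil2M^2(pM)^{2n}/\beta\rceil$. Each of the following holds with probability at least $1-\varepsilon$.*

*(a) A random run of $L(M)\lceil(b+2)(d+1)^n+\log_2(1/\varepsilon)\rceil$ iterations, computed modulo $p^M$, refutes every false integer candidate of size $(d,b)$.*

*(b) An exact random run of $L(M')\lceil rM'\log_2p+\log_2(1/\varepsilon)\rceil$ iterations determines all invariants of degree at most $d$.*

For a fixed loop, both the run length and the word length in (a) are polynomial in $d$ and $b$.

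*Proof.* Let $\tilde A$ be the set of residues modulo $p^M$ that lie over $A$. Consider the module of polynomial functions $\tilde A\to\mathbb Z/p^M$. The monic polynomial $y(y-1)\cdots(y-pM+1)$ vanishes at every residue modulo $p^M$. So the module is generated by the monomials with all exponents below $pM$, and its length is at most $M(pM)^n$. Each map $\sigma_e:F\mapsto F\circ f_e$ is injective on this finite module, and hence is an automorphism.

Let $F$ be nonzero modulo $p^M$ at some reachable state. Let $B$ be generated by $F$, and let $U$ be generated by all $\sigma_wF$ with $w$ closed. As in Theorem 4.3, we may apply Theorem 4.1 with $\alpha=\beta/2$.

Closed walks induce a finite group of permutations of $\tilde A$, so the reachable residues form a single orbit. For each reachable residue $a'$, the submodule $W=\{F'\in U:F'(a')=0\}$ is therefore proper. By Theorem 4.1(a) and Markov's inequality, each block of $L(M)$ iterations refutes $F$ with conditional probability at least $1/2$.

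Part (a) follows from Theorem 5.2(a) and a union bound over at most $2^{(b+2)(d+1)^n}$ candidates.

For (b), use $M'$ and a union bound over the $p^{rM'}$ coefficient vectors modulo $p^{M'}$. With probability at least $1-\varepsilon$, every integer vector that fits the exact samples satisfies the hypothesis of Theorem 5.2(b).

These vectors form a saturated sublattice of $\mathbb Z^r$, which contains the saturated lattice of invariants. If the two differed, a basis of the smaller lattice would extend to a basis of $\mathbb Z^r$ containing a further vector $z$ of the larger one. The coordinate form $\mu$ dual to $z$ would vanish on the invariants and have $\mu(z)=1$. This contradicts Theorem 5.2(b). ∎

## 6 Optimality

### 6.1 Length of the Run

**Theorem 6.1.** *For every $r\ge2$ and $0<\beta\le1/r$, there is a nonsingular loop with coverage $\beta$ and $r$ terms such that the following hold from almost every initial state.*

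*(a) Some false candidate is first refuted after an expected $\binom r2/\beta$ iterations.*

*(b) A run of at most $r^2\ln r/(80\beta)$ iterations determines the invariants with probability at most $27/\sqrt r$.*

*Proof.* The loop has one location and variables $x_1,\dots,x_r$. For each $j<r$, a branch of probability $\beta$ swaps $x_j$ and $x_{j+1}$. The remaining branch does nothing. The terms are $1,x_1,\dots,x_1^{r-1}$.

Let the initial values $a_j$ be distinct. By Vandermonde's determinant, the samples determine the invariants exactly when every $a_j$ has visited position 1.

For (a), take the candidate $\prod_{j<r}(x_1-a_j)=0$. It is refuted when $a_r$ reaches position 1. This value walks on a path and needs an expected $(r-j+1)/\beta$ steps to pass from position $j$ to position $j-1$. The sum over $j$ is $\binom r2/\beta$.

For (b), we use Wilson's method [22]. Put
$$\omega=\frac{\pi}{2r-1},\qquad \varphi(j)=\sin\big((j-1)\omega\big),\qquad\gamma=2\beta(1-\cos\omega).$$
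Then $\varphi(1)=0$ and $\varphi(r+1)=\varphi(r)$. Also $4\beta\omega^2/\pi^2\le\gamma\le10\beta/r^2$ and $\gamma\le1/2$.

Let $\Phi_k$ be the sum of $\varphi$ over the current positions of the values that have not visited position 1 by time $k$. Then $\mathbb E[\Phi_{k+1}\mid\text{past}]=(1-\gamma)\Phi_k$. The bound $\sin y\ge2y/\pi$ on $[0,\pi/2]$ gives $\Phi_0\ge r/3$.

A step changes $\Phi_k$ by at most $\omega$, and it changes it with probability at most $r\beta$. Hence
$$\operatorname{Var}\Phi_{k+1}\le(1-\gamma)^2\operatorname{Var}\Phi_k+r\beta\omega^2,$$
so $\operatorname{Var}\Phi_k\le r\beta\omega^2/\gamma<3r$. For $k\le r^2\ln r/(80\beta)$ we have $(1-\gamma)^{2k}\ge e^{-4\gamma k}\ge r^{-1/2}$. Chebyshev's inequality gives $\Pr[\Phi_k=0]\le27/\sqrt r$. ∎

The same swaps, acting as permutation matrices, attain equality in Theorem 4.1(a).

For every $\beta\le1/3$, the order $r^2/\beta$ is still necessary. Replace the swaps by a left and a right cyclic shift, each of probability $\beta$. The most distant value then needs an expected $\lfloor r^2/4\rfloor/(2\beta)$ steps to reach position 1.

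### 6.2 The Hypotheses

Theorem 5.1 needs both relaxation and, for loops with branches, nonsingularity. Take a polynomial loop with one location, an initial state $a$ and a candidate $F$. Checking $F$ is Ackermann-hard [5].

**Without relaxation.** Replace each update $f$ by $(x,y)\mapsto(f(x)+yx,\,y)$, and start with $y=0$. The runs are unchanged. The updates are now nonsingular, since each Jacobian determinant is monic in $y$.

**Without nonsingularity.** Add a variable $y$ and a branch $(x,y)\mapsto(a,0)$. Then $(y-y_0)F(x)$ is a relational invariant exactly when $F$ is an invariant from $a$.

In both cases the problem remains Ackermann-hard.

## 7 Related Work

**Data-Driven Inference.** DIG [17] and Guess-and-Check [21] compute equalities from the nullspace of trace data. Guess-and-Check bounds the number of refinement rounds when a checker supplies counterexamples. Fractional sampling and its soundness are due to Yao et al. [23]. Random interpretation [11] gives probabilistic soundness for affine programs by executing both sides of a branch and combining the states. Our runs follow a single path and allow nonlinear updates.

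**Polynomial Invariants.** Complete algorithms for affine programs go back to Karr [13] and now cover invariants of all degrees [12]. For polynomial updates, Müller-Olm and Seidl [15] compute invariants of bounded degree through chains of ideals.

The work closest to Theorem 5.1 is that of Bayarmagnai, Mohammadi and Prébet [2]. They give an efficient method for invariants of the form $F(x)-F(x_0)$. Their general algorithm also describes exceptional initial states and allows disequality guards, but its known bound is Ackermannian. Primitive recursive bounds were known under invertibility-type hypotheses [5, 18]. Clemente et al. [8] use symbolic initial values to stabilize chains of fields for a single recurrence, in the same spirit as Proposition 4.4.

**Random Walks.** For permutation matrices and coordinate hyperplanes, Theorem 4.1(a) is a hitting time bound of the classical kind [1, 7]. Escape from subvarieties [9] shows that some short product leaves a subvariety, whereas we need a bound for random products that is polynomial in the dimension. The concave envelope in our proof, with its unique maximizers at corners, is borrowed from Harder–Narasimhan theory as presented by Grayson [10]. The majority argument in Lemma 4.2 is modeled on self-testing [6].

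**$p$-adic Dynamics.** The interpolation of iterates in Appendix A is due to Bell [3], Bell, Ghioca and Tucker [4], and Poonen [19]. Descending through varieties whose equations are small is a standard method of transcendence theory [16]. We combine the two to obtain explicit bounds for several noncommuting updates.

## 8 Conclusion

For nonsingular loops, fractional sampling with random branches makes the inference of equalities complete and, with high probability, sound. A single run needs $\Theta(\beta^{-1}r^2\log r)$ iterations in the worst case. For reversible loops, modular sampling also recovers the invariants of a prescribed initial state. We do not claim that the bounds in that case are optimal, and we leave inequalities and guard-dependent invariants open.

## A Proof for Theorem 5.2

We construct a valuation that measures how divisible a polynomial is along the runs. If the candidate has large valuation, we find an invariant variety inside its zero set whose equations also have large valuation. A size bound then forces the initial state onto that variety.

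### A.1 Descent to an Invariant Variety

A *system* is a finite set $\mathcal F\subseteq R[u_1,\dots,u_m]$. Its zero set over $\overline{\mathbb Q}_p$ is $V(\mathcal F)$. All sizes $(\delta,H)$ below have $\delta\ge2$ and $H\ge1$, and all implied constants are absolute. Clearing denominators shows:

> **(S)** If $F$ has size $(\delta,H)$ and an $m$-tuple $g$ has size $(\delta',H')$, then $F\circ g$ has size $(\delta\delta',\,H+m\delta H')$.

We use two known facts about a system $\mathcal F$ of size $(\delta,H)$.

> **(N)** If $V(\mathcal F)=\emptyset$, then $1=\sum_{F\in\mathcal F}A_FF$ for some $A_F\in\mathbb Q[u]$ of degree at most $4m\delta^m$ [14, Theorem 1].

> **(B)** $V(\mathcal F)$ has at most $\delta^m$ irreducible components over $\mathbb Q$. Each is the zero set of a system of size $(\delta^{O(m)},\delta^{O(m)}H)$.

Fact (B) follows from the geometric and arithmetic Bézout inequalities [14, §§1.2, 2.2]. They bound the sum of the degrees of the components by $\delta^m$, and the coefficient length of each primitive Chow form by $\delta^{O(m)}H$. To obtain the equations, substitute generic hyperplanes through $u$ into the Chow form and take coefficients.

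A *valuation* is a map $v:R[u]\to[0,\infty]$ that extends the $p$-adic valuation $v_p$ and satisfies
$$v(FG)=v(F)+v(G),\qquad v(F+G)\ge\min\{v(F),v(G)\}.$$
Put $v(\mathcal F)=\min_{F\in\mathcal F}v(F)$.

**Lemma A.1.** *Let $\mathcal F$ have size $(\delta,H)$, and let $G\in R[u]$ have degree at most $\delta$ and vanish on $V(\mathcal F)$. Then $v(\mathcal F)\le\delta^{O(m^2)}(v(G)+H)$, whatever the size of the coefficients of $G$.*

*Proof.* Assume $G\ne0$, and clear the denominators of $\mathcal F$. Apply (N) to $\mathcal F\cup\{1-yG\}$ and substitute $y=1/G$. For some $k=\delta^{O(m)}$, this writes $G^k$ as a rational linear combination of products of a monomial and a member of $\mathcal F$, all of degree $\delta^{O(m)}$.

These products lie in a space of dimension $\nu=\delta^{O(m^2)}$. Their coefficient vectors are integral and have $\ell_1$-norm at most $2^H$. By Cramer's rule, $cG^k$ is an $R$-linear combination of them for some nonzero integer $c$ with $|c|\le2^{\nu H}$. Hence $v(\mathcal F)\le\nu H+k\,v(G)$. ∎

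**Lemma A.2.** *Let a system $\mathcal F$ and polynomial maps $g_i\in R[u]^m$ have size $(\delta,H)$. Suppose $v(G\circ g_i)\ge v(G)$ for all $G$ and $i$. There is $\Gamma=\delta^{(2m)^{O(m)}}$ with the following property. If $v(\mathcal F)\ge\Gamma H$, then some system $\mathcal F^*$ of size $(\Gamma,\Gamma H)$ satisfies*
$$V(\mathcal F^*)\subseteq V(\mathcal F),\qquad g_i\big(V(\mathcal F^*)\big)\subseteq V(\mathcal F^*)\ \text{ for all }i,\qquad v(\mathcal F^*)\ge v(\mathcal F)/\Gamma .$$

*Proof.* **Selecting a component.** Let the systems $\mathcal C_j$ define the components of $V(\mathcal F)$, as in (B). Let $G$ be the product of one member of least valuation from each $\mathcal C_j$, with $G=1$ if there are no components. It vanishes on $V(\mathcal F)$ and has degree $\delta^{O(m)}$. Lemma A.1 gives
$$v(\mathcal F)\le\delta^{O(m^3)}\Big(\sum_jv(\mathcal C_j)+H\Big).$$
So there is an absolute constant $c$ such that, with $\Delta=\delta^{cm^3}$, the following holds for every system of size $(\delta,H)$. If $v(\mathcal F)\ge\Delta H$, then $V(\mathcal F)$ is nonempty, and one of its components is defined by a system $\mathcal C$ of size $(\Delta,\Delta H)$ with $v(\mathcal C)\ge v(\mathcal F)/\Delta$.

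**Iteration.** Put $\delta_0=\delta$, $\delta_{k+1}=\delta_k^{cm^3+m+1}$ and $\Gamma=\delta_{m+2}^2$. Starting from $\mathcal F_0=\mathcal F$, we construct systems $\mathcal F_k$ of size $(\delta_k,\delta_kH)$ with
$$V(\mathcal F_k)\subseteq V(\mathcal F),\qquad\dim V(\mathcal F_k)\le m-k,\qquad v(\mathcal F_k)\ge v(\mathcal F)/\delta_k .$$
For $k\le m+1$, the selection step applies to $\mathcal F_k$ and gives a component $V(\mathcal C)$. If every $g_i$ maps it into itself, take $\mathcal F^*=\mathcal C$.

Otherwise choose a $g_i$ that does not, and put $\mathcal F_{k+1}=\mathcal C\cup(\mathcal C\circ g_i)$. The dimension drops because $V(\mathcal C)$ is irreducible over $\mathbb Q$. The size bound follows from (S), and the valuation bound follows from the hypothesis on $v$.

The process cannot reach $k=m+1$, since $V(\mathcal F_{m+1})$ would be nonempty and of negative dimension. ∎

### A.2 Local Coordinates

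Refine the control graph. A vertex is a triple $(q,\xi,J)$, where $q\in Q$, the vector $\xi\in\{0,\dots,p^4-1\}^n$ lies over $A$, and $J\in\mathrm{GL}_n(\mathbb Z/p^2)$. There are at most $S$ vertices.

An edge $e:q\to q'$ leads from $(q,\xi,J)$ to $(q',\xi',f_e'(\xi)J)$, where $\xi'\equiv f_e(\xi)\pmod{p^4}$ and $f'_e$ is the Jacobian matrix. In the coordinates $x=\xi+p^2u$, its update is
$$u\mapsto\frac{f_e(\xi+p^2u)-\xi'}{p^2}.$$
This map has coefficients in $R$ and is congruent, coefficient by coefficient, to $f_e'(\xi)\,u$ modulo $p^2$. It is therefore an isometry of $\mathbb Z_p^n$.

The run starts at the vertex $s_0=(q_0,\,a\bmod p^4,\,I)$, with a local coordinate $u_0\in R^n$. Keep only the vertices reachable from $s_0$. Each edge of the loop permutes the pairs $(\xi,J)$, so repeating a cycle of the original graph eventually restores the pair. Hence the refined graph is strongly connected.

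Let $g_1,g_2,\dots$ be the maps of the walks from $s_0$ to $s_0$ of length at most $2S$. Since $J$ returns to $I$, each $g_i$ is congruent to the identity modulo $p^2$. For a vertex $s$, let $\phi_s$ and $\psi_s$ be the maps of shortest walks from $s_0$ to $s$ and from $s$ to $s_0$.

**Lemma A.3.** *Let $O\subseteq\mathbb Z_p^n$ be closed, with $u_0\in O$ and $g_i(O)\subseteq O$ for all $i$. Then every walk from $s_0$ to $s$ sends $u_0$ into $\phi_s(O)$.*

*Proof.* An isometric self-map of a compact metric space is onto, so $g_i(O)=O$. For an edge $s\to s'$ with local map $f$, both $\psi_{s'}f\phi_s$ and $\psi_{s'}\phi_{s'}$ are among the $g_i$. Since $\psi_{s'}$ is injective on $\mathbb Z_p^n$, we get $f(\phi_s(O))=\phi_{s'}(O)$. Induct on the length of the walk. ∎

### A.3 Interpolating Between Iterations

**Lemma A.4.** *There is a valuation $v$ on $R[u]$ with the following properties.*

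1. *$v(G\circ g_i)\ge v(G)$ for all $i$.*
2. *$v_p(G(u_0))\ge v(G)$.*
3. *If $G$ vanishes modulo $p^N$ at every image of $u_0$ under a composition of the $g_i$, then $v(G)\ge N/2$.*

*Proof.* The $R$-linear operator $\nabla_iG=G\circ g_i-G$ maps $R[u]$ into $p^2R[u]$. For a sequence $\mathbf i=(i_1,\dots,i_k)$ and $\tau\in\mathbb N^k$, the binomial theorem gives
$$G\big(g_{i_k}^{\tau_k}\circ\dots\circ g_{i_1}^{\tau_1}(u_0)\big)=\sum_{j\in\mathbb N^k}c_j\prod_{l=1}^k\binom{\tau_l}{j_l},\qquad c_j=\big(\nabla_{i_1}^{j_1}\cdots\nabla_{i_k}^{j_k}G\big)(u_0).$$
Here $v_p(c_j)\ge2|j|$. Since $v_p(j_l!)\le j_l$, the $j$th summand is a polynomial in $\tau$ whose coefficients have valuation at least $v_p(c_j)-|j|\ge v_p(c_j)/2\geq |j|$.

The sum therefore defines a power series $G_{\mathbf i}(\tau)$ over $\mathbb Z_p$ whose coefficients tend to zero. Such a series is determined by its values on $\mathbb N^k$, so $G\mapsto G_{\mathbf i}$ is a ring homomorphism. Let $v_{\mathbf i}(G)$ be the least valuation of a coefficient of $G_{\mathbf i}$. By Gauss's lemma, $v_{\mathbf i}$ is a valuation.

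Put $v=\min_{\mathbf i}v_{\mathbf i}$. Setting variables $\tau_l$ to zero shows that $v_{\mathbf i}$ cannot increase when $\mathbf i$ is replaced by a supersequence. So for any finite set of polynomials, a single sequence attains all the minima. Hence $v$ is a valuation.

Property 1 follows by appending $i$ to $\mathbf i$ and setting the new variable to 1. Property 2 is the case of the empty sequence. For property 3, each $c_j$ is an integer combination of the given values, so $v_p(c_j)\ge N$. ∎

### A.4 Completing the Proof

**Part (a).** Let $F$ be the candidate. Let $\mathcal F$ consist of the polynomials $F(\xi+p^2\phi_s(u))$, one for each vertex $s=(q_0,\xi,J)$ over the head.

By (S), the local maps have size $(D,h')$ with $h'=O(h+nD\log p)$. A composition of $k$ of them has size $(D^k,h'(nD+1)^k)$. So $\mathcal F$, the $g_i$ and $u_0$ all have size $(\delta,H)$ with
$$\delta=dD^{2S},\qquad H=(b+h)\,\delta^{O(n)}.$$
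Let $\Gamma$ be as in Lemma A.2, with $m=n$. For large $C$ we have $M>2(n+1)\Gamma^2H$.

Lemma A.4 gives $v(\mathcal F)\ge M/2$. So Lemma A.2 gives a system $\mathcal F^*$ with $v(\mathcal F^*)>(n+1)\Gamma H$.

For $G\in\mathcal F^*$, the rational number $G(u_0)$ has $p$-adic valuation above $(n+1)\Gamma H$. By (S), its numerator has absolute value at most $2^{(n+1)\Gamma H}$. Hence $G(u_0)=0$.

Lemma A.3 now applies to $O=V(\mathcal F^*)\cap\mathbb Z_p^n$. Since $O\subseteq V(\mathcal F)$, the polynomial $F$ vanishes at every reachable state.

**Part (b).** Introduce variables $y=(y_1,\dots,y_r)$ for the coefficients. Apply Lemma A.2 in the $n+r$ variables $(u,y)$ to:

- the system of polynomials $y\cdot t(\xi+p^2\phi_s(u))$, for vertices $s$ over the head;
- the maps $(u,y)\mapsto(g_i(u),y)$;
- the valuation $G\mapsto v(G(u,z))$.

The sizes are $\delta=2dD^{2S}$ and $H=h\,\delta^{O(n)}$, independently of $z$. The system has valuation at least $M'/2$. We obtain a system $\mathcal F^*$, with $\Gamma=\delta^{(2n+2r)^{O(n+r)}}$.

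The system $\mathcal G=\mathcal F^*(u_0,y)$ has size $(\Gamma,(n+r+1)\Gamma H)$. Its values at $y=z$ have $p$-adic valuation at least $M'/(2\Gamma)$.

Let $y\in V(\mathcal G)$. Lemma A.3, applied to $\{u\in\mathbb Z_p^n:\mathcal F^*(u,y)=0\}$, shows that $y\cdot t$ vanishes at all reachable states. These states are rational, so $y$ is a $\overline{\mathbb Q}_p$-linear combination of rational invariants. Hence $\mu$ vanishes on $V(\mathcal G)$.

Apply Lemma A.1 to $\mathcal G$ and $\mu$, with the valuation $G\mapsto v_p(G(z))$. It gives
$$\frac{M'}{2\Gamma}\le\Gamma^{O(r^2)}\Big(v_p(\mu(z))+(n+r+1)\Gamma H\Big).$$
For large $C$, this forces $v_p(\mu(z))>0$. ∎
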